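# Limits of Attention-Aware Calibration for KV-Cache Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

WUSH-KV builds each KV-cache transform from one Gram matrix and one Hessian. In attention, however, every cached vector has its own Hessian and its own quantization scale. We determine how much aggregation can lose, and how much calibration state is needed to avoid the loss. Our measure is the first-order attention-output error under the unclipped rounding-noise model of WUSH-KV.

For head dimension $d$, every one-pass calibration rule that guarantees a key transform within a finite factor of the best must keep $\Omega(d^3)$ words, even on two-token sequences. A random sketch attains this order.

For one query head reading $S$ i.i.d. Gaussian tokens with an independent query, the undamped attention-aware variant WUSH-A loses a worst-case factor of $\Theta(\log^{3/2}S)$. The factor is $\Theta(\log^{1/2}S)$ when the quantized vectors are centered. Both rates hold for values, and for keys when the values are independent of the keys.

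## 1 Introduction

Long-context inference spends much of its memory on cached keys and values. Storing them in few bits helps, provided that attention tolerates the errors. A change of basis before quantization can move those errors into directions that matter little.

WUSH-KV (Chen et al., 2026b) chooses this basis in closed form, after one pass over calibration data. Its near-optimality theorem concerns a loss in which all cached vectors share one Hessian. The authors also derive the exact Hessian of each position and sum these Hessians to obtain WUSH-A. In their 2-bit experiment this lowers the module-output error only from 0.208 to 0.195, and they propose stronger sensitivity measures as future work.

In this work, we ask how far that program can go. Per-token scaling makes the loss a sum of products, while WUSH-A minimizes a product of sums. We prove two tight results about the difference, both for the first-order, unclipped loss.

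- **A better accumulated Hessian is not enough.** A one-pass rule with $o(d^3)$ words of state has no finite worst-case guarantee for keys (Theorem 1). With $O(d^3)$ words, any fixed factor above one is attainable (Proposition 3).
- **Even Gaussian heads have a gap that grows with context.** For one query head, i.i.d. Gaussian tokens and an independent query, the best transform can beat undamped WUSH-A by a factor of order $\log^{3/2}S$, and by no more (Theorem 2). For keys, we assume that the values are independent of the keys.

We also show that repeated passes of a reweighted WUSH construction converge to the optimal loss with quadratic state, when the optimum is attained and the statistics are nonsingular (Proposition 4).

## 2 Related Work

**Product-aware transforms.** WUSH (Chen et al., 2026a) and WUSH-KV minimize a product of two traces. Sao et al. (2026) give a nuclear-norm lower bound for dithered matrix products. These results concern a single matrix product, and ours do not contradict them. Later methods refine the factors. Toftrup et al. (2026) use a Kronecker-factored Fisher matrix, and KV-Kashin (2026) replaces white noise by a measured error covariance. Laus et al. (2026) drop token-dependent factors before allocating bits. We know of no earlier bound on what such aggregation costs the transform.

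**Memory lower bounds.** Liberty et al. (2026) reduce from the indexing problem to bound the size of the cache itself. We bound the state needed to choose its transform. Our construction is a subspace analogue of the quadratic one-pass bound for topologically ordering a directed graph (Chakrabarti et al., 2020). Attaching a subspace to each vertex gives the extra factor of $d$.

**Sketching and balancing.** Our matching upper bound uses the random mixing of Kraus operators of Lancien and Winter (2017), with a standard sign-pattern count in place of their net. Our iteration is a matrix version of the balancing of Osborne (1960). It solves a norm-minimization problem of the kind studied by Bürgisser et al. (2019).

## 3 Background on WUSH-KV

**The WUSH construction.** For an invertible transform $T$, call $G=T^\top T$ its *metric*. Given positive definite $M$ and $H$, undamped WUSH has metric proportional to the matrix geometric mean $M^{-1}\#H$. This is the positive definite solution of $GMG=H$. By Chen et al. (2026b, Appendix B.2), it attains

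$$\min_{G\succ0}\ \operatorname{tr}(GM)\operatorname{tr}(G^{-1}H)=\|M^{1/2}H^{1/2}\|_*^2,\tag{1}$$

where $\|\cdot\|_*$ is the nuclear norm.

**Position-dependent Hessians.** Consider one query head, with the temperature absorbed into the queries. Keys and queries are taken after normalization and RoPE. Let $p_{t,s}$ be the attention weight of query $q_t$ on position $s$, and let $o_t=\sum_sp_{t,s}v_s$. The exact Hessians of the squared output error are (Chen et al., 2026b, Appendix C)

$$H_{\mathrm K,s}=2\sum_tp_{t,s}^2\|W_{\mathrm O}^\top(v_s-o_t)\|^2q_tq_t^\top,\qquad H_{\mathrm V,s}=2\sum_tp_{t,s}^2W_{\mathrm O}W_{\mathrm O}^\top.\tag{2}$$

Write $x_s$ for the keys or the values, and $H_s$ for their Hessians. The index $s$ runs over all positions of all calibration sequences. WUSH-A applies the WUSH construction to $\sum_sx_sx_s^\top$ and $\sum_sH_s$.

**The loss.** The QuEST quantizer uses a step proportional to $\|Tx_s\|$. The unclipped model replaces rounding by independent, centered, uniform noise of that width. Cross terms then vanish, and the expected squared first-order output error is a constant multiple of the following quantity. The constant depends only on $d$ and the bitwidth.

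**Definition.** The *attention loss* of a transform with metric $G$ is

$$\mathcal L(G)=\sum_s(x_s^\top Gx_s)\operatorname{tr}(H_sG^{-1}),\qquad\mathcal L^*=\inf_{G\succ0}\mathcal L(G).\tag{3}$$

When $\mathcal L^*>0$, the *gap* of the transform is $\mathcal L(G)/\mathcal L^*$.

The same objective arises without a noise model. Follow $T$ by a Haar-random orthogonal matrix and use QuEST itself, including clipping. Rotate the error on $y=Tx$ back. By symmetry and homogeneity, its second moment is $c_1\|y\|^2I+c_2yy^\top$. The expected per-position quadratic losses therefore sum to a multiple of $c_1\mathcal L(G)+c_2\sum_sx_s^\top H_sx_s$, whose last term does not depend on $T$.

Below, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 4 Limits of Attention-Aware Calibration

We first bound the state of any one-pass rule, then determine the gap of WUSH-A on Gaussian heads, and finally describe two ways to approach the optimum.

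### 4.1 One Pass Needs Cubic State

A *one-pass rule* reads the calibration sequences in turn, keeps a state between them, and computes a transform from its final state. Computation and access to random bits are unrestricted.

**Theorem 1.** *Let $d\ge4$, $n=\lfloor d/4\rfloor$ and $R\ge1$. Consider one query head with $W_{\mathrm O}W_{\mathrm O}^\top=I$, and calibration sets of $2n^2+2$ two-token sequences whose key loss has $\mathcal L^*>0$.*

*(a) Let $B\ge1$ be an integer. Restrict to integer data, with key and query entries of magnitude below $2^B$ and value entries of magnitude at most $\lceil R\rceil$. Suppose that on each such set, a one-pass rule returns a key transform of gap at most $R$ with probability at least $2/3$. Then its state has at least $\frac23n^3B-n$ bits.*

*(b) Suppose a deterministic one-pass rule has gap at most $R$ on each such set with real entries, and its state in $\mathbb R^m$ depends continuously on the data read. Then $m\ge n^3$.*

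The bounds do not weaken as $R$ grows. At $d=128$, part (b) requires 32,768 numbers, whereas two symmetric matrices hold 16,512. So at this head dimension, any deterministic rule based on a continuously accumulated Gram matrix and Hessian has unbounded gap. This holds however the two matrices are weighted, damped or processed afterwards. Appendix A gives the proof.

### 4.2 The Gap on Gaussian Heads

In a *Gaussian head*, one query $q$ attends to $S\ge2$ i.i.d. jointly Gaussian pairs $(k_s,v_s)$. Their mean and covariance are arbitrary, and the covariance may be singular. The query is independent of them and has any law with finite second moment. When keys are quantized, we also require the values to be independent of the keys.

We replace (3) and the calibration statistics by their expectations, and assume that both statistics are positive definite.

**Theorem 2.** *For keys, and likewise for values, the supremum of the gap of undamped WUSH-A over Gaussian heads of all dimensions is*

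$$\Theta\big(\log^{3/2}S\big).$$

*This order is already attained at $d=2$. If the quantized vectors are required to have mean zero, the supremum is $\Theta(\log^{1/2}S)$. Both lower bounds also hold for undamped WUSH-KV with its simple Hessians.*

Sharp attention selects tokens whose standardized logit is near $\sqrt{2\ln S}$, with spread of order $1/\sqrt{\ln S}$. On those tokens, the logit coordinate is nearly constant. A transform can cancel it against the mean component, but the unweighted Gram matrix does not reveal this.

For values, our example has gap $(\sqrt3/\pi+o(1))\ln^{3/2}S$. The leading term is about 18 at $S=32{,}768$, which corresponds to roughly two bits per coordinate. Appendix B gives the proof.

### 4.3 Approaching the Optimum

**A cubic sketch.** Algorithm 1 accumulates $m$ matrices in place of two.

> **Algorithm 1: Sketched calibration**
>
> 1. Set $A_1,\dots,A_m\gets0\in\mathbb R^{d\times d}$.
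> 2. For each position $s$, factor $H_s=F_sF_s^\top$ with $F_s\in\mathbb R^{d\times d}$. For each $j$, draw a fresh uniform $\xi\in\{\pm1\}^d$ and set $A_j\gets A_j+x_s(F_s\xi)^\top$.
> 3. Return an approximate minimizer of $\widehat{\mathcal L}(T)=m^{-1}\sum_j\|TA_jT^{-1}\|_{\mathrm F}^2$.

**Proposition 3.** *Let $0<\epsilon<1$ and $m\ge Cd/\epsilon^2$. For any finite collection of vectors $x_s$ and matrices $H_s\succeq0$, with probability at least $0.9$, all invertible $T$ satisfy*

$$(1-\epsilon)\mathcal L(T^\top T)\le\widehat{\mathcal L}(T)\le(1+\epsilon)\mathcal L(T^\top T).$$

**Repeated passes.** Given a metric $G$, one pass computes

$$M(G)=\sum_s\operatorname{tr}(H_sG^{-1})\,x_sx_s^\top,\qquad H(G)=\sum_s(x_s^\top Gx_s)\,H_s.$$

We then move halfway to their WUSH metric, setting $\Psi(G)=G\#\big(M(G)^{-1}\#H(G)\big)$.

**Proposition 4.** *Suppose $M(I)$ and $H(I)$ are positive definite and $\mathcal L^*$ is attained at $G_*$. Start from $G_0\succ0$, and let $\kappa$ be the condition number of $G_*^{-1/2}G_0G_*^{-1/2}$. Then the iterates $G_{t+1}=\Psi(G_t)$ have gap at most $\exp(2t^{-1}\ln^2\kappa)$ for $t\ge1$.*

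Appendix C proves both propositions.

### 4.4 Storage and Computation Costs

Suppose $x_s$ and $F_s$ have $O(B)$-bit integer entries, where $B\ge\log_2(d\,n_{\mathrm{tok}})$ and $n_{\mathrm{tok}}$ counts the tokens. For each fixed gap $R>1$, Algorithm 1 then stores its state exactly in $O(d^3B)$ bits. The instances behind Theorem 1(a) have this form, so that bound is tight up to a factor depending only on $R$. We make no claim about the running time of step 3.

For a fixed number of query heads per group, the cubic barrier is specific to keys. The value loss is determined by one matrix $\sum_{s,t}p_{g,t,s}p_{g',t,s}v_sv_s^\top$ for each pair of query heads $g,g'$.

Both procedures return a single $d\times d$ transform, so inference costs the same as in WUSH-KV.

## 5 Conclusion

For the first-order, unclipped attention loss, a worst-case guarantee on the key transform requires cubic state or more than one pass. On the Gaussian heads of Section 4.2, the room for improving WUSH-A has exact order $\log^{3/2}S$, and centering reduces it to $\log^{1/2}S$.

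These are worst-case results, and we have not measured the gap on trained models. The Gaussian model excludes shared key/value heads and the position dependence introduced by RoPE. The number of passes needed with quadratic state remains open.

## Appendix A: The One-Pass Lower Bound

We hide $n$ matrices of size $n\times n$ in the calibration set. The last sequence selects one of them, and every transform with small gap must reveal it.

Write $|k|=(k^\top Gk)^{1/2}$ and $|q|_\circ=(q^\top G^{-1}q)^{1/2}$. By Cauchy–Schwarz, $(k^\top q)^2\le|k|^2|q|_\circ^2$.

*1. Realize one product by attention.* Take a two-token sequence with both keys equal to $k$, both queries equal to $q$, and values $\pm h(1,1,0,\dots,0)$. The first query sees only one token and contributes nothing to the key Hessians. The second has attention weights $(\frac12,\frac12)$ and output zero. By (2), both key Hessians equal $h^2qq^\top$, so the sequence adds

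$$2h^2|k|^2|q|_\circ^2$$

to the loss. Call this sequence the pair $(k,q)$ with amplitude $h$.

*2. Build the calibration set.* Reserve $2n$ standard basis vectors $e_1,\dots,e_n,f_1,\dots,f_n$, and a further block of coordinates $W=\mathbb R^n\oplus\mathbb R^n$. Let $\delta_1,\dots,\delta_n$ be the standard basis of $\mathbb R^n$. For $Z\in\mathbb R^{n\times n}$, define vectors in $W$ by

$$u_a(Z)=(\delta_a,Z\delta_a),\qquad y_b(Z)=(-Z^\top\delta_b,\delta_b).$$

They satisfy

$$u_a(Z)^\top y_b(Z')=Z_{ba}-Z'_{ba}.\tag{4}$$

Given $Z_1,\dots,Z_n$, the *prefix* consists of the pair $(e_1,e_1)$ with amplitude 1 and the pairs

$$(u_a(Z_j),e_j),\qquad(f_j,y_a(Z_j)),\qquad1\le a,j\le n,$$

with amplitude $\lceil R\rceil$. The last sequence is $(e_i,f_i)$ for some index $i$, also with amplitude $\lceil R\rceil$. Call all pairs other than $(e_1,e_1)$ *heavy*.

*3. Compute the optimum.* The pair $(e_1,e_1)$ costs at least 2 under every metric. Let $U=\operatorname{span}_a u_a(Z_i)$, and let $U^\perp$ be its orthogonal complement in $W$. By (4), every $y_b(Z_i)$ lies in $U^\perp$. For $0<\eta<1$, choose the metric with the following eigenvalues, and eigenvalue 1 on any unused coordinates.

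| Space | $f_j,\ j\ne i$ | $U$ | $e_i$ | $f_i$ | $U^\perp$ | $e_j,\ j\ne i$ |
|---|---|---|---|---|---|---|
| Eigenvalue | $\eta^5$ | $\eta^4$ | $\eta^3$ | $\eta^2$ | $\eta$ | $1$ |

In each heavy pair, all components of the key lie strictly to the left of all components of the query. Hence $|k|^2|q|_\circ^2\le\eta\|k\|^2\|q\|^2$. The pair $(e_1,e_1)$ costs exactly 2 because $e_1$ is an eigenvector. Letting $\eta\to0$ gives $\mathcal L^*=2$.

*4. Decode from a transform with small gap.* Suppose $\mathcal L(G)\le2R$. The heavy pairs cost at most $2R-2$ in total, so each has $|k||q|_\circ<1$. Multiplying three of these inequalities gives

$$|u_a(Z_i)|\,|e_i|_\circ\cdot|e_i|\,|f_i|_\circ\cdot|f_i|\,|y_b(Z_i)|_\circ<1.$$

Both $|e_i||e_i|_\circ$ and $|f_i||f_i|_\circ$ are at least 1. Therefore $Z=Z_i$ satisfies

$$|u_a(Z)|\,|y_b(Z)|_\circ<1\qquad\text{for all }a,b.\tag{5}$$

If $Z$ and $Z'$ both satisfy (5) for the same $G$, two applications of (4) give

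$$(Z_{ba}-Z'_{ba})^2\le|u_a(Z)|\,|y_b(Z')|_\circ\cdot|u_a(Z')|\,|y_b(Z)|_\circ<1.\tag{6}$$

In particular, at most one integer matrix satisfies (5).

*5. Prove part (a).* Draw the $Z_j$ independently and uniformly from $\{0,\dots,2^B-1\}^{n\times n}$. Let $\Sigma$ be the state after the prefix, and let $\omega$ be the rule's random string. For any $i$, we can continue from $\Sigma$ with $(e_i,f_i)$ and recover $Z_i$ from (5), with probability at least $2/3$. Fano's inequality gives $I(Z_i;\Sigma\mid\omega)\ge\frac23n^2B-1$. Since the $Z_i$ are independent, the number of state bits is at least

$$I(Z_1,\dots,Z_n;\Sigma\mid\omega)\ge\sum_iI(Z_i;\Sigma\mid\omega)\ge\tfrac23n^3B-n.$$

*6. Prove part (b).* Let $(Z_1,\dots,Z_n)$ range over the boundary of the cube $[-1,1]^{n^3}$. If $m<n^3$, the Borsuk–Ulam theorem gives a point whose prefix produces the same state as the prefix of its negative. Choose $i$ so that $Z_i$ has an entry $\pm1$, and append $(e_i,f_i)$ to both prefixes. The rule returns the same transform, so both $Z_i$ and $-Z_i$ satisfy (5). This contradicts (6). ∎

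The construction is compatible with RoPE and RMS normalization. RoPE is a known rotation at each position and can be undone in the input. Rescaling $k$ and $q$ to unit RMS, and multiplying the values by the removed factors, leaves $\mathcal L$ unchanged.

## Appendix B: The Gaussian Gap

We first show that an error of a factor $\lambda$ in the Gram matrix costs only about $\sqrt\lambda$. We then bound $\lambda$ for softmax weights and give matching examples.

### B.1 Square-root stability

**Lemma 5.** *Let $M,H\succ0$. Let $(M',H')$ be random positive semidefinite matrices with $M\preceq M'\preceq\lambda M$ and $\mathbb EH'=H$. Put $J(G)=\mathbb E[\operatorname{tr}(GM')\operatorname{tr}(G^{-1}H')]$. Then*

$$J(M^{-1}\#H)\le\tfrac12(1+\sqrt\lambda)\inf_{G\succ0}J(G).$$

*Proof.* Change basis so that $M^{-1}\#H=I$, which means $M=H$. Rescale so that $\operatorname{tr}M=1$. Write $J=f+g$, where

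$$f(G)=\operatorname{tr}(GM)\operatorname{tr}(G^{-1}M),\qquad g(G)=\mathbb E\big[\operatorname{tr}(G(M'-M))\operatorname{tr}(G^{-1}H')\big].$$

Then $0\le g\le(\lambda-1)f$ and $f(G^{-1})=f(G)$.

Every $A\succeq0$ satisfies $(\operatorname{tr}A)^2\le\operatorname{tr}(GA)\operatorname{tr}(G^{-1}A)$. Taking $A=M$ gives $f(G)\ge1$. Taking $A=M'-M$ and $A=H'$, and applying Cauchy–Schwarz to the expectation, gives

$$g(I)^2\le g(G)\,g(G^{-1})\le(\lambda-1)\,g(G)f(G).$$

Therefore

$$J(I)\le f(G)+\sqrt{(\lambda-1)f(G)g(G)}\le\tfrac12(1+\sqrt\lambda)\big(f(G)+g(G)\big).$$

The last step holds because the quadratic form $x^2+\sqrt{\lambda-1}\,xy$ has largest eigenvalue $\frac12(1+\sqrt\lambda)$. ∎

### B.2 Moments of an attended logit

Let $z\sim\mathcal N(0,I_S)$, $\beta\ge0$ and $p=\operatorname{softmax}(\beta z)$. Define the weights

$$w_{\mathrm V}=p_1^2,\qquad w_{\mathrm K}=p_1^2\Big((1-p_1)^2+\sum_{j\ge2}p_j^2\Big).$$

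For either weight $w$, put $\mu_r=\mathbb E[wz_1^r]/\mathbb E[w]$ and $\sigma^2=\mu_2-\mu_1^2$.

**Lemma 6.** *For all $\beta\ge0$ and $S\ge2$, we have $\mu_2\le C\ln S$ and $\sigma^2\mu_2\ge1/256$. In particular, $\mu_2\ge1/16$.*

*Proof.* Since $1-p_1=\sum_{j\ge2}p_j$, each weight is a sum of monomials $\prod_{j\in A}p_j^{a_j}$ with $1\in A$, $|A|\le3$ and $1\le a_j\le a_1=2$. Their degree $a=\sum_ja_j$ is at most 4. We prove

$$\mathbb E[wz_1^2]\le C\ln S\ \mathbb E[w],\qquad\mathbb E[w\chi'(z_1)]\le3\,\mathbb E[w(z_1)_+],\tag{7}$$

where $\chi:\mathbb R\to[0,1]$ is any Lipschitz function. Both inequalities are linear in $w$, so in steps 1 and 2 we take $w$ to be a single monomial.

*1. Bound the second moment.* Let $y$ be the average of $(z_j)_{j\in A}$, and let $D=(z_j-y)_{j\in A}$. Then $D$ is standard Gaussian on a space of dimension $r=|A|-1$. It is independent of $y$ and of the logits outside $A$. Factor

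$$w=\varrho(\beta D)\,p_A^a,\qquad p_A=\sum_{j\in A}p_j,\qquad\varrho(D)=\prod_{j\in A}\operatorname{softmax}(D)_j^{a_j}.$$

Let $\nu_0$ and $\nu$ be the Gaussian law reweighted by $\varrho(\beta D)$ and by $w$, respectively.

The function $\varrho$ is at least $c$ on the unit ball. It is also at most the smallest softmax entry, which is at most $e^{-\|D\|/2}$. Hence

$$\mathbb E_{\nu_0}e^{\|D\|^2/4}=\frac{\int\varrho(\beta D)e^{-\|D\|^2/4}\,dD}{\int\varrho(\beta D)e^{-\|D\|^2/2}\,dD}\le\frac{C(1+\beta)^{-r}}{c(1+\beta)^{-r}}\le C.$$

Under $\nu_0$, the variable $y$ remains centered Gaussian with variance $1/|A|$, independent of $D$. Since $z_1^2\le2y^2+2\|D\|^2$, we get $\mathbb E_{\nu_0}e^{z_1^2/8}\le C$.

Consider the event that $y\ge\sqrt{2\ln(2S)}$ while all logits outside $A$ are below this threshold. It does not involve $D$, and Gaussian tail bounds give it probability at least $S^{-C}$. On this event the largest logit lies in $A$, so $p_A\ge1/S$. Thus $\mathbb E_{\nu_0}p_A^a\ge S^{-C}$, and so $d\nu/d\nu_0\le S^C$. Jensen's inequality yields

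$$\mathbb E_\nu z_1^2\le8\ln\mathbb E_\nu e^{z_1^2/8}\le C\ln S.$$

*2. Shift the logits in $A$ together.* We have $\sum_{j\in A}\partial_jw=a\beta(1-p_A)w\ge0$. Gaussian integration by parts therefore gives

$$\mathbb E[w\chi'(z_1)]\le\mathbb E\Big[w\chi(z_1)\sum_{j\in A}z_j\Big]\le\sum_{j\in A}\mathbb E[w(z_j)_+].$$

Let $\tilde w$ be $w$ with $z_1$ and $z_j$ exchanged. Since $a_1\ge a_j$, the product $(w-\tilde w)\big((z_1)_+-(z_j)_+\big)$ is nonnegative. Taking expectations gives $\mathbb E[w(z_j)_+]\le\mathbb E[w(z_1)_+]$. This completes the proof of (7).

*3. Bound the variance.* Return to the full weight, and let $\chi$ rise linearly from 0 to 1 on $[\mu_1-2\sigma,\mu_1+2\sigma]$. By Chebyshev's inequality, this interval has weighted probability at least $3/4$. So (7) gives $3/(16\sigma)\le3\sqrt{\mu_2}$. The last claim follows from $\sigma^2\le\mu_2$. ∎

### B.3 Upper bounds in Theorem 2

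For keys, first average (2) over the values. They are i.i.d. and independent of $p$, and their coefficients in $v_1-o$ sum to zero. This produces the weight $w_{\mathrm K}$ times a constant. For both tensors, exchangeability then gives

$$\mathcal L(G)=\mathbb E\big[w\,(x_1^\top Gx_1)\operatorname{tr}(G^{-1}Q_q)\big].$$

Here $Q_q$ is a constant multiple of $qq^\top$ for keys and of $W_{\mathrm O}W_{\mathrm O}^\top$ for values. Define

$$M_q=\frac{\mathbb E[wx_1x_1^\top\mid q]}{\mathbb E[w\mid q]},\qquad H_q=\mathbb E[w\mid q]\,Q_q.$$

Then $\mathcal L(G)=\mathbb E[\operatorname{tr}(GM_q)\operatorname{tr}(G^{-1}H_q)]$. Up to scale, WUSH-A uses $M=\mathbb E[x_1x_1^\top]$ and $H=\mathbb EH_q$.

Fix $q$. If $q^\top k_s$ is deterministic, then $M_q=M$. Otherwise it equals a constant plus $\beta z_s$, with $z_s$ standard Gaussian. Gaussian regression gives $x_s=\bar x+\gamma z_s+\zeta_s$, with $\zeta_s$ centered and independent of $z$. For the $d\times2$ matrix $V=[\bar x\ \ \gamma]$,

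$$M=VV^\top+\operatorname{Cov}(\zeta_1),\qquad M_q=VNV^\top+\operatorname{Cov}(\zeta_1),\qquad N=\begin{pmatrix}1&\mu_1\\\mu_1&\mu_2\end{pmatrix}.\tag{8}$$

By Lemma 6, $\operatorname{tr}N\le C\ln S$ and $\det N=\sigma^2\ge c/\ln S$. The eigenvalues of $N$ lie between $\det N/\operatorname{tr}N$ and $\operatorname{tr}N$. Hence, uniformly in $q$,

$$c(\ln S)^{-2}M\preceq M_q\preceq C(\ln S)M.$$

After rescaling $M$, Lemma 5 applies with $\lambda=C\ln^3S$.

If $\bar x=0$, only the entry $\mu_2\in[1/16,\,C\ln S]$ appears in (8). Lemma 5 then applies with $\lambda=C\ln S$. This proves both upper bounds.

### B.4 Lower bounds in Theorem 2

*1. Reduce to two dimensions.* Take $k_s=(1,z_s)$, and let $N$ be as in (8) for the relevant weight.

- For values, take $v_s=k_s$, $q=(0,\beta)$ and $W_{\mathrm O}W_{\mathrm O}^\top=N^{-1}$.
- For keys, take independent standard Gaussian values, $W_{\mathrm O}=I$ and $q=(q_0,\beta)$. The softmax does not depend on $q_0$. Choose the mean and variance of $q_0$ so that $\mathbb E[qq^\top]$ is proportional to $N^{-1}$.

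In both cases $M=I$, and $\mathcal L(G)$ is proportional to $\operatorname{tr}(GN)\operatorname{tr}(G^{-1}N^{-1})$. The simple Hessian and the attention-aware Hessian are both proportional to $N^{-1}$, so both methods choose $G=N^{-1/2}$ up to scale. By (1), the trace product has minimum 4. The gap is therefore

$$\frac{\operatorname{tr}(N^{1/2})\operatorname{tr}(N^{-1/2})}4=\frac12+\frac{\operatorname{tr}N}{4\sqrt{\det N}}=\frac12+\frac{1+\mu_2}{4\sigma}.\tag{9}$$

This is the extremal configuration of the Kantorovich inequality.

*2. Sharpen the attention.* Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Fix $S$ and let $\beta\to\infty$. For values, $w_{\mathrm V}$ tends almost surely to the indicator that $z_1$ is largest. The moments $\mu_1,\mu_2$ thus tend to those of the density proportional to $\phi\,\Phi^{S-1}$.

For keys, let $p'=\operatorname{softmax}(\beta z_2,\dots,\beta z_S)$ and $u=\beta^{-1}\ln\sum_{j\ge2}e^{\beta z_j}$. Then

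$$w_{\mathrm K}=(1+\|p'\|^2)\,\vartheta(\beta(z_1-u)),\qquad\vartheta(y)=e^{2y}(1+e^y)^{-4}.$$

For a polynomial $\psi$, substitute $z_1=u+y/\beta$. Since $\psi\phi$ is bounded, dominated convergence gives

$$\beta\,\mathbb E[w_{\mathrm K}\psi(z_1)]\longrightarrow2\Big(\int\vartheta\Big)\,\mathbb E\Big[(\psi\phi)\big(\max_{j\ge2}z_j\big)\Big].$$

So in both cases the limiting moments are those of the density proportional to $\phi^r\Phi^{S-r}$, with $r=1$ for values and $r=2$ for keys.

*3. Lengthen the context.* This step is the classical Gumbel limit. Define $t$ by $1-\Phi(t)=1/S$, so that $t^2\sim2\ln S$. By Mills' ratio, as $S\to\infty$,

$$h_S(y):=\frac{\phi(t+y/t)^r}{\phi(t)^r}\,\Phi(t+y/t)^{S-r}\longrightarrow\exp(-ry-e^{-y}).$$

The functions $h_S$ are log-concave, so the convergence is locally uniform. For some fixed $y_0>0$ and all large $S$, we have $h_S(\pm y_0)\le h_S(0)/e$. Log-concavity then gives $h_S(y)\le h_S(0)e^{-|y|/y_0}$ for $|y|\ge y_0$, so all moments converge.

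The limits from step 2 therefore satisfy $\mu_2\sim t^2$ and $\sigma\sim\sigma_r/t$. Here $\sigma_r$ is the standard deviation of the density proportional to $\exp(-ry-e^{-y})$. For $\beta$ sufficiently large in terms of $S$, (9) equals

$$(1+o(1))\,\frac{(2\ln S)^{3/2}}{4\sigma_r}.$$

For values, $\sigma_1=\pi/\sqrt6$ gives the constant stated in Section 4.2.

*4. Treat centered vectors.* Keep $\beta$ so large that $\mu_2\sim2\ln S$. For values, replace the constant coordinate in step 1 by an independent standard Gaussian, and replace $N$ by $\operatorname{diag}(1,\mu_2)$. The middle expression of (9) is then at least $\sqrt{\mu_2}/4$.

For keys, let $n=\lceil\mu_2\rceil$ and $k_s\sim\mathcal N(0,I_{n+1})$. Take $q=\beta u$ with the unit vector $u=2^{-1/2}(1,\xi/\sqrt n)$, where $\xi$ is uniform in $\{\pm1\}^n$. Up to a constant factor,

$$\mathcal L(G)=\mathbb E\Big[\operatorname{tr}\big(G(I-uu^\top+\mu_2uu^\top)\big)\,u^\top G^{-1}u\Big].$$

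Both Hessians are proportional to $\operatorname{diag}(1,n^{-1}I_n)$, so both methods choose $G=\operatorname{diag}(1,n^{-1/2}I_n)$. Its loss is at least $\mu_2\sqrt n/4$, while $G=I$ has loss $n+\mu_2$. The gap is $\Omega(\sqrt{\ln S})$. ∎

## Appendix C: Proofs for the Calibration Procedures

### C.1 Proof of Proposition 3

For $a,b\in\mathbb R^d$, concatenate the vectors $(a^\top x_s)F_s^\top b$ into one vector $u(a,b)$. Let row $j$ of a matrix $\Xi$ hold all the signs used for $A_j$. Then $\sum_j(a^\top A_jb)^2=\|\Xi u(a,b)\|^2$. Summing over the rows $a$ of $T$ and the columns $b$ of $T^{-1}$ gives

$$\widehat{\mathcal L}(T)=m^{-1}\sum_{a,b}\|\Xi u(a,b)\|^2,\qquad\mathcal L(T^\top T)=\sum_{a,b}\|u(a,b)\|^2.$$

It suffices to preserve norms on the symmetric set $\mathcal U$ of unit vectors of the form $u(a,b)$.

*1. Bound the packing numbers.* Take $K$ points of $\mathcal U$ at pairwise distance at least $\delta\in(0,2]$. A random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. By a union bound, some $r=2d+\lceil2\pi\delta^{-1}\ln K\rceil$ hyperplanes avoid all the points and separate all pairs.

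Each hyperplane defines a quadratic polynomial in $(a,b)$. Warren (1968) shows that $r\ge k$ polynomials of degree at most $\ell$ in $k$ variables have at most $(4e\ell r/k)^k$ strict sign patterns. Thus $K\le(4er/d)^{2d}$. With $h=d^{-1}\ln K$, this gives

$$h\le2\ln\big(4e(3+2\pi h/\delta)\big),$$

and hence $\ln K\le Cd\ln(4/\delta)$.

*2. Apply concentration.* Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) bounds the Gaussian width of $\mathcal U$ by $C\int_0^2\sqrt{d\ln(4/\delta)}\,d\delta\le C\sqrt d$. For a matrix of independent signs and a symmetric set of unit vectors, the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) bounds

$$\mathbb E\sup_{u\in\mathcal U}\big|\,\|\Xi u\|-\sqrt m\,\big|$$

by a constant times this width. By Markov's inequality, the supremum is at most $\epsilon\sqrt m/3$ with probability at least $0.9$ once $m\ge Cd/\epsilon^2$. Squaring finishes the proof. ∎

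### C.2 Proof of Proposition 4

We use that the geometric mean is monotone in each argument and commutes with congruences (Bhatia, 2007, Chapter 4). The matrices $M(G)$ and $H(G)$ are positive definite for every $G\succ0$, because their kernels do not depend on $G$.

*1. Confine the iterates.* The gradient of $\mathcal L$ is $M(G)-G^{-1}H(G)G^{-1}$. It vanishes at $G_*$, so $\Psi(G_*)=G_*$. The maps $G\mapsto M(G)^{-1}$ and $G\mapsto H(G)$ preserve the semidefinite order and are homogeneous of degree one. The same then holds for $\Psi$. Bounds $\alpha G_*\preceq G_0\preceq\alpha\kappa G_*$ therefore persist for every $G_t$.

*2. Bound the progress of one pass.* Change basis so that $G_t=I$, and rescale the loss so that $\mathcal L(I)=1$. Then $M=M(I)$ and $H=H(I)$ have trace one. For any $G\succ0$,

$$(x_s^\top Gx_s)\operatorname{tr}(H_sG^{-1})\le\big(\operatorname{tr}(H_s)\,x_s^\top G^2x_s\big)^{1/2}\big(\|x_s\|^2\operatorname{tr}(H_sG^{-2})\big)^{1/2}.$$

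Summing and applying Cauchy–Schwarz gives $\mathcal L(G)^2\le\operatorname{tr}(G^2M)\operatorname{tr}(G^{-2}H)$. Since $G_{t+1}^2=M^{-1}\#H$, (1) yields

$$\mathcal L(G_{t+1})\le F:=\|M^{1/2}H^{1/2}\|_*.$$

*3. Compare the progress with the gap.* Let $\delta_t$ be the logarithm of the gap of $G_t$. By step 1, we can rescale $G_*$ to $e^X$ with $\|X\|_{\mathrm{op}}\le\frac12\ln\kappa$. In an eigenbasis of $X$, the loss $\mathcal L(e^X)$ is the average of $e^{X_{ii}-X_{jj}}$ with weights $\sum_sx_{s,i}^2(H_s)_{jj}$. Jensen's inequality gives

$$\delta_t=-\ln\mathcal L(e^X)\le\operatorname{tr}\big(X(H-M)\big)\le\tfrac12\ln\kappa\,\|H-M\|_*\le\ln\kappa\,\sqrt{1-F^2}.$$

The last step is the inequality $\|H-M\|_*\le2\sqrt{1-F^2}$ for positive semidefinite matrices of trace one (Fuchs and van de Graaf, 1999).

If $\kappa=1$, every gap equals one. Otherwise, $\ln F\le-\frac12(1-F^2)$ and step 2 give

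$$\delta_{t+1}\le\delta_t-\frac{\delta_t^2}{2\ln^2\kappa}.$$

While $\delta_{t+1}$ is positive, $1/\delta_t$ thus increases by at least $1/(2\ln^2\kappa)$ per pass. Hence $\delta_t\le2t^{-1}\ln^2\kappa$. ∎
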